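\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Policy Elimination in Robust MDPs with Optimal Global\\
Convergence Rate for All Compact Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Markov decision processes (RMDPs) are often solved by double-loop
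methods, which see the ambiguity set only through an inner loop that returns
a worst-case transition kernel. Wang, Ho, and Petrik stated that
$\cO(\epsilon^{-4})$ inner solves give an $\epsilon$-optimal policy for every
compact ambiguity set, but their method is now known to fail without further
structure. We introduce Double-Loop Robust Policy Elimination (DRPE). For
every compact ambiguity set, it comes within $\epsilon$ of the best stationary
policy after $\cO(\log(1/\epsilon))$ inner solves, and it never uses more than
$\tilde\cO(SA/((1-\gamma)\epsilon))$. The first bound is optimal in
$\epsilon$, and the second is tight in all four parameters up to logarithms.
DRPE queries and outputs mixtures of stationary policies. We prove that this
is necessary: stationary queries, or a stationary output, force
$\epsilon^{-\Omega(SA)}$ inner solves. For $s$-rectangular sets, stationary
policies suffice, and DRPE converges at a linear rate that does not depend on
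the discount factor. These bounds count inner solves, not running time.
\end{abstract}

\section{Introduction}

A Markov decision process (MDP) is only as reliable as its transition kernel,
which is usually an estimate. A robust MDP (RMDP) guards against estimation
error by minimizing the worst-case cost over an \emph{ambiguity set} of
kernels. Dynamic programming applies when this set is rectangular
\citep{iyengar,nilim,wiesemann}. Sets that couple different states, such as a
finite list of candidate models, fall outside that theory.

Policy gradient methods promised to lift this restriction. The Double-Loop
Robust Policy Gradient (DRPG) of \citet{whp} alternates between an inner loop,
which finds a nearly worst-case kernel, and a projected gradient step. Their
main result, Theorem~3.3, states that $\cO(\epsilon^{-4})$ outer iterations
give an $\epsilon$-optimal stationary policy for any compact ambiguity set.
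The hidden constant is polynomial in the numbers $S$ and $A$ of states and
actions, the horizon $H=1/(1-\gamma)$, and a distribution mismatch coefficient
$D$. However, \citet{kitamura} showed that the underlying gradient dominance
property fails already for two kernels, and that the iterates can be trapped
near a suboptimal policy. This leaves open how many inner solves global
optimality really takes.

Our first contribution is a method, \emph{Double-Loop Robust Policy
Elimination} (DRPE), that reaches the benchmark of \citet{whp} for every
compact ambiguity set. With $\Lambda=\log_2(H/\epsilon)$, it uses
\begin{equation}\label{eq:intro}
\cO\Big(SA\,\Lambda\cdot\min\big\{H/\epsilon,\ (2AH)^S\big\}\Big)
\end{equation}
inner solves (Theorem~\ref{thm:main}). Thus $\epsilon^{-4}$ improves to
$\tilde\cO(\epsilon^{-1})$ with a constant linear in $S$, $A$ and $H$, and to
$\log(1/\epsilon)$ with a constant exponential in $S$. There is no mismatch
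coefficient, and the inner tolerance stays at $\epsilon/4$ instead of
shrinking geometrically. The method works with \emph{mixed} policies, which
draw one stationary policy at time zero and then follow it.

Our second contribution is a set of lower bounds that hold for all randomized
double-loop methods. They show that both rates in \eqref{eq:intro} are
essentially optimal. They also show that mixing cannot be avoided: if either
the queries or the output are stationary, the exponent of $1/\epsilon$ must
grow like $SA$.

Our third contribution concerns $s$-rectangular sets. Here DRPE needs only
stationary policies, and hence exactly the inner oracle of \citet{whp}. It
uses $\cO(S^2A^2\Lambda)$ inner solves, so the horizon enters only through a
logarithm. Table~\ref{tab} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Ambiguity set & Policies & DRPE & Any double-loop method\\
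\midrule
compact$^\dagger$ & mixed & $\cO(\log(1/\epsilon))$ & $\Omega(\log(1/\epsilon))$\\
compact & mixed & $\cO(SAH\Lambda/\epsilon)$ & $\Omega(SAH/(\epsilon\Lambda^2))$\\
compact$^\dagger$ & stationary & $\tilde\cO(\epsilon^{-S(A-1)/2})$ & $\Omega(\epsilon^{-(S-4)(A-1)/2})$\\
$s$-rectangular & stationary & $\cO(S^2A^2\Lambda)$ & $\Omega(SA\Lambda)$\\
\bottomrule
\end{tabular}
\caption{Number of inner solves. Rows marked $\dagger$ treat $S,A,\gamma$ as
constants. Section~\ref{sec:lower} gives the parameter ranges of the lower
bounds.}
\label{tab}
\end{table}

Several works have revisited the rate of DRPG. \citet{lks} study inner solvers
for non-rectangular sets and keep the outer rate $\cO(\epsilon^{-4})$.
\citet{wxhp} state the rate $\cO(\epsilon^{-1})$ for mirror descent over
stationary policies and general compact sets. By Theorem~\ref{thm:stat}, no
such bound can hold with a constant polynomial in $S,A,H,D$. \citet{kitamura}
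recover $\cO(\epsilon^{-4})$ when each policy has a unique worst-case kernel
or a robust action value function. We know of no valid earlier guarantee of
global optimality for all compact sets, apart from generic ones. For instance,
multiplicative weights \citep{freund} over a grid of policies takes
$\tilde\cO(SAH^2/\epsilon^2)$ mixed queries.

For rectangular sets, the linear rates in \citet{ho}, \citet{llz} and
\citet{wxhp} give iteration bounds that grow at least linearly in $H$. Fixed
points of $\ell_\infty$-contractions can be found with logarithmic dependence
on $H$ \citep{cly,hlsw}, and by a recent result of OpenAI even in polynomial
time \citep[see][]{fearnley}. Those algorithms evaluate the optimal Bellman
operator at vectors of their own choice. An inner loop does not offer this
access, since it only responds to policies.

DRPE borrows several ideas. Discarding a fixed fraction of a finite class
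after each counterexample is the halving method
\citep{angluin,littlestone}. \citet{montasser} use mistake-bound learning in a
similar way against an attack oracle. Our mixture weights are a version of the
radial isotropic position of \citet{forster}; see \citet{hopkins} for points
not in general position. The rectangular case adapts the balanced points of
\citet{cly} and \citet{hlsw}. The main new step in the upper bounds is to show
that the nonconvex objective of an RMDP admits suitable central policies.

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:outer} presents
DRPE and its guarantees, and Section~\ref{sec:lower} presents the lower
bounds. All proofs are in the appendix.

\textbf{Notation:} $\Delta^n$ is the probability simplex in $\R^n$, $\one$ is
the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. Vector
inequalities are componentwise, and $\tilde\cO$ hides logarithmic factors.

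\section{Notations and Settings}\label{sec:setting}

An RMDP has states $\{1,\dots,S\}$, actions $\{1,\dots,A\}$ with $A\ge2$,
costs $c_{sas'}$, a discount factor $\gamma\in(0,1)$, an initial distribution
$\rho\in\Delta^S$, and an ambiguity set $\cP$. By a \emph{kernel} we mean any
$p=(p_{sa})\in(\Delta^S)^{S\times A}$, whether or not it lies in $\cP$.

\begin{assumption}
The costs lie in $[0,1]$, and $\cP$ is a nonempty compact set of kernels.
\end{assumption}

Throughout, $\epsilon\in(0,1/2]$, $H=1/(1-\gamma)$ and
$\Lambda=\log_2(H/\epsilon)$. The set of stationary policies is
$\Pi=(\Delta^A)^S$. For $\pi\in\Pi$ and a kernel $p$, let
\[
(\cT_{\pi,p}v)_s=\sum_{a}\pi_{sa}\sum_{s'}p_{sas'}(c_{sas'}+\gamma v_{s'}).
\]
This operator is a monotone $\gamma$-contraction in the maximum norm. Its
fixed point is the value function $v^{\pi,p}\in[0,H]^S$. We write
$q^{\pi,p}_{sa}=\sum_{s'}p_{sas'}(c_{sas'}+\gamma v^{\pi,p}_{s'})$ and
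\[
J(\pi,p)=\rho^\top v^{\pi,p},\qquad
\Phi(\pi)=\max_{p\in\cP}J(\pi,p),\qquad
\Phi^\star=\min_{\pi\in\Pi}\Phi(\pi).
\]
The set $\cP$ is \emph{$s$-rectangular} if it is a product over states of sets
$\cP_s\subseteq(\Delta^S)^A$. It is \emph{$(s,a)$-rectangular} if it is a
product over state-action pairs of sets $\cP_{sa}\subseteq\Delta^S$.

\begin{definition}[Mixed policy]
A mixed policy is a finitely supported distribution $\mu$ on $\Pi$. We set
$J(\mu,p)=\mathbb E_{\pi\sim\mu}J(\pi,p)$ and
$\Phi(\mu)=\max_{p\in\cP}J(\mu,p)$. We call $\mu$ \emph{$\epsilon$-optimal} if
$\Phi(\mu)\le\Phi^\star+\epsilon$.
\end{definition}

Stationary policies are the mixed policies with one atom. Nature knows $\mu$
but not the outcome of the draw. The benchmark $\Phi^\star$ is the value of
the best stationary policy, as in \citet{whp}.

\begin{definition}[Double-loop method]
A double-loop method knows $S,A,c,\gamma,\rho$ and $\epsilon$. It accesses
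$\cP$ only through an \emph{inner oracle}. On a query $\mu$, an oracle with
tolerance $\tau$ returns some $p\in\cP$ with $J(\mu,p)\ge\Phi(\mu)-\tau$. Each
query is one \emph{inner solve}.
\end{definition}

A query with $m$ atoms is an ordinary robust policy evaluation problem for one
stationary policy on $m$ disjoint copies of the MDP that share a kernel. The
ambiguity set of that problem is compact, though in general not rectangular.

\section{Solving the Outer Loop}\label{sec:outer}

Since $\Phi$ can have suboptimal local minima, we replace local steps by
global elimination. Section~\ref{sec:alg} describes the scheme.
Section~\ref{sec:conv} analyzes it for arbitrary compact sets, and
Section~\ref{sec:stationary} treats stationary policies.

\subsection{Double-Loop Robust Policy Elimination (DRPE)}\label{sec:alg}

DRPE starts from a finite set $\cK_0$ of \emph{candidates}. Each candidate $k$
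has a known \emph{score} $b(k,p)\in\R\cup\{+\infty\}$ for every kernel $p$. In
the simplest case, candidates are policies and scores are their costs.

\begin{definition}[Central policy]
A mixed policy $\mu$ is \emph{$\kappa$-central} for a finite set $\cK$ of
candidates if, for every kernel $p$, at least $\kappa|\cK|$ candidates
$k\in\cK$ satisfy $b(k,p)\ge J(\mu,p)-\epsilon/2$.
\end{definition}

Centrality refers to all kernels, so choosing a central policy requires no
knowledge of $\cP$. Algorithm~\ref{alg} queries such a policy. It then
discards every candidate that fails to beat the query clearly under the
returned kernel.

\begin{algorithm}[t]
\caption{Double-Loop Robust Policy Elimination (DRPE)}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} candidates $\cK_0$, scores $b$, fraction $\kappa>0$, accuracy $\epsilon$
\FOR{$t=0,1,\dots$, as long as $\cK_t\neq\emptyset$}
\STATE Choose a policy $\mu_t$ that is $\kappa$-central for $\cK_t$.
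\STATE Obtain $p_t\in\cP$ with $J(\mu_t,p_t)\ge\Phi(\mu_t)-\epsilon/4$.
\STATE $\cK_{t+1}\gets\{k\in\cK_t: b(k,p_t)<J(\mu_t,p_t)-\epsilon/2\}$.
\ENDFOR
\STATE {\bfseries Output:} a query $\mu_{t^\star}$ with the smallest value of $J(\mu_t,p_t)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:generic}
Suppose that every nonempty subset of $\cK_0$ has a $\kappa$-central policy.
Then DRPE stops after at most $1+\kappa^{-1}\ln|\cK_0|$ inner solves, and
\[
\Phi(\mu_{t^\star})\le\min_{k\in\cK_0}\ \sup_{p\in\cP}b(k,p)+3\epsilon/4 .
\]
\end{lemma}

\subsection{Convergence Analysis}\label{sec:conv}

For positive integers $n$ and $M$, define the grids
$\Delta^n_M=\{x\in\Delta^n:nMx\in\mathbb Z^n\}$ and $\Pi_M=(\Delta^A_M)^S$. We
fix
\[
N=\lceil16H^2/\epsilon\rceil .
\]
The following lemma is the core of the analysis.

\begin{lemma}[Central mixtures]\label{lem:mixed}
Let $b=J$. Every finite nonempty $\cK\subseteq\Pi$ has a $\kappa$-central
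mixed policy with
\[
\kappa^{-1}=\min\big\{4H/\epsilon,\ 2(2AH)^S\big\}.
\]
It can be chosen to have at most
$\min\{\cO(S^2AH^2\Lambda/\epsilon^2),\ \cO(H\Lambda)^{SA}\}$ atoms.
\end{lemma}

The uniform mixture gives the first term of $\kappa^{-1}$. Its weakness is
that a few very costly candidates can determine its mean. For the second term
we use Cramer's rule, which writes $J(\pi,p)$ as a ratio of two linear
functions of $\pi_1\otimes\dots\otimes\pi_S$. We then weight the candidates so
that no small group dominates any such linear function. The resulting fraction
does not depend on $\epsilon$, which yields a linear rate.

\begin{theorem}[Global convergence for DRPE]\label{thm:main}
Let $\cP$ be any compact ambiguity set and $\rho$ any initial distribution.
Run DRPE with $\cK_0=\Pi_N$, $b=J$, and the central policies of
Lemma~\ref{lem:mixed}. Then
\[
\Phi(\mu_{t^\star})-\min_{\pi\in\Pi}\Phi(\pi)\le\epsilon,
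\]
and the number of inner solves is at most
\[
1+\min\big\{4H/\epsilon,\ 2(2AH)^S\big\}\cdot SA\ln\big(e(N+1)\big).
\]
\end{theorem}

Since $\ln(e(N+1))=\cO(\Lambda)$, this is the bound \eqref{eq:intro}. Neither
convexity of $\cP$ nor uniqueness of worst-case kernels is assumed.

\subsection{Convergence with Stationary Policies}\label{sec:stationary}

For rectangular sets we use richer candidates. A candidate is now a pair
$(\pi,v)$, in which $v$ is a proposed upper bound on the value function of
$\pi$. Its score is
\begin{equation}\label{eq:score}
b((\pi,v),p)=
\begin{cases}
\rho^\top v&\text{if }\cT_{\pi,p}v\le v,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}[Central stationary policies]\label{lem:rect}
Under the score \eqref{eq:score}, every finite nonempty
$\cK\subseteq\Pi\times\R^S$ has a stationary policy that is
$1/(SA+1)$-central.
\end{lemma}

The proof uses the vectors $v$ to assign a share of the candidates to each
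state. Each state then plays a centerpoint of the action distributions
proposed by its share.

\begin{theorem}[Rectangular sets]\label{thm:rect}
Let $\cP$ be compact and $s$-rectangular. Run DRPE with the score
\eqref{eq:score}, the central policies of Lemma~\ref{lem:rect}, and
\[
\cK_0=\Pi_N\times\{0,H/N,2H/N,\dots,2H\}^S .
\]
Then all queries are stationary, the output is an $\epsilon$-optimal
stationary policy, and the number of inner solves is at most
\[
1+(SA+1)\,S(A+1)\ln\big(e(N+1)\big)=\cO(S^2A^2\Lambda).
\]
If $\cP$ is $(s,a)$-rectangular, $\Pi_N$ may be replaced by the deterministic
policies, and the bound becomes $\cO(S^2A\log(AH/\epsilon))$.
\end{theorem}

Without rectangularity, DRPE can still be run with stationary policies. It is
then much slower, and the next section shows that this is unavoidable.

\begin{proposition}\label{prop:stat}
Fix $S,A,\gamma$. For every compact $\cP$, DRPE can be run with stationary
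queries so that it returns an $\epsilon$-optimal stationary policy after
$\cO(\epsilon^{-S(A-1)/2}\log(1/\epsilon))$ inner solves.
\end{proposition}

\section{Limits of the Outer Loop}\label{sec:lower}

We now allow randomization, unlimited computation and an exact oracle
($\tau=0$). A double-loop method \emph{solves} a class of RMDPs with $T$ inner
solves if, for every instance in the class and every exact oracle for it, the
method makes at most $T$ queries and returns an $\epsilon$-optimal policy with
probability at least $1/2$.

\subsection{Optimality of the Rates}

Both results in this subsection allow mixed queries and mixed outputs.

\begin{theorem}\label{thm:log}
Let $S\ge4$, $\gamma\ge1/2$ and $H/\epsilon>(16A)^2$. Solving all RMDPs with
convex $s$-rectangular ambiguity sets requires
\[
T\ge\tfrac14(S-3)(A-1)\lfloor\Lambda/10\rfloor-\tfrac12 .
\]
\end{theorem}

Hence the rate $\log(1/\epsilon)$ in Theorem~\ref{thm:main} is optimal, and
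Theorem~\ref{thm:rect} is optimal in $\epsilon$ and $\gamma$ jointly.

\begin{theorem}\label{thm:poly}
Let $\Lambda\ge12$, $S\ge\Lambda+3$ and $H\ge A\Lambda$. Solving all RMDPs
with finite ambiguity sets requires
\[
T=\Omega\Big(\frac{SAH}{\epsilon\Lambda^2}\Big).
\]
\end{theorem}

In this range, Theorem~\ref{thm:main} is tight up to a factor
$\cO(\Lambda^3)$. Taking $S=\lceil\Lambda\rceil+3$ also shows that the
constant in any linear rate for general sets must be exponential in $S$.

\subsection{Necessity of Mixed Policies}

\begin{theorem}\label{thm:stat}
Fix $S\ge5$, $A\ge2$ and $\gamma\in(0,1)$. Consider a method that solves all
RMDPs with finite ambiguity sets. If its output is stationary, or if all its
queries are stationary, then
\[
T=\Omega\big(\epsilon^{-(S-4)(A-1)/2}\big)\qquad\text{as }\epsilon\to0 .
\]
For stationary outputs, this holds even if $\min_s\rho_s\ge\epsilon/(SH)$.
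\end{theorem}

The mismatch coefficient satisfies $D\le1/\min_s\rho_s$. So no change to the
step sizes or to the update rule of DRPG can yield a stationary policy with a
bound polynomial in $S,A,H,D$ and $1/\epsilon$ for all compact sets. This
conclusion needs no complexity assumption.

\subsection{Cost of an Outer Step}

The candidate sets of DRPE are exponentially large, so its outer step is much
more expensive than a gradient step. For general ambiguity sets, some
superpolynomial cost is to be expected. The reduction from 3-SAT used by
\citet{kitamura} for stationary policies adapts to mixtures.

\begin{proposition}\label{prop:np}
Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm finds an
$\epsilon$-optimal mixed policy for an explicitly given finite $\cP$ in time
polynomial in the input size and $1/\epsilon$, even for $A=2$ and
$\gamma=1/2$.
\end{proposition}

\section{Conclusion}

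DRPE matches the best stationary policy of any RMDP with a compact ambiguity
set, at an optimal linear rate in the number of inner solves. Mixed policies
are necessary for this in general. Under $s$-rectangularity they are not
needed, and the rate does not depend on the discount factor. Two questions
remain open for $s$-rectangular sets. One is to close the factor $SA$ between
Theorems~\ref{thm:rect} and~\ref{thm:log}. The other is to match
Theorem~\ref{thm:rect} with a polynomial-time outer step, using only the inner
oracle.

\appendix

\section{Technical Lemmas and Definitions}

Write $\|\pi-\pi'\|_*=\max_s\|\pi_s-\pi'_s\|_1$ and
$\|p-p'\|_*=\max_{s,a}\|p_{sa}-p'_{sa}\|_1$. When $p$ is fixed, $P_\pi$
denotes the stochastic matrix with rows $\sum_a\pi_{sa}p_{sa}$.

\begin{lemma}[Rounding]\label{lem:round}
Every point of $\Delta^n$ is within $\ell_1$-distance $1/M$ of $\Delta^n_M$,
and $|\Delta^n_M|\le(e(M+1))^n$. Moreover, if
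$\delta=\|\pi-\pi'\|_*+\|p-p'\|_*$ and $v\in[0,H]^S$, then
\[
\|\cT_{\pi,p}v-\cT_{\pi',p'}v\|_\infty\le H\delta,\qquad
|J(\pi,p)-J(\pi',p')|\le H^2\delta .
\]
\end{lemma}

\begin{proof}
Round each coordinate up or down to a multiple of $1/(nM)$, keeping the sum
equal to one. The grid has
$\binom{nM+n-1}{n-1}\le\binom{nM+n}{n}\le(e(M+1))^n$ points. The bound on the
operators holds because $c_{sas'}+\gamma v_{s'}\in[0,H]$. Applying it to
$v=v^{\pi',p'}$ and using contraction gives
$(1-\gamma)\|v^{\pi,p}-v^{\pi',p'}\|_\infty\le H\delta$.
\end{proof}

In particular, rounding a policy or a kernel with $M=N$ changes $J$ by at most
$\epsilon/16$.

\begin{theorem}[Centerpoint theorem, \citealp{rado}]\label{thm:rado}
Let $Y$ be a finite nonempty multiset in an affine space of dimension $d$.
There is a point $\bar y\in\operatorname{conv}Y$ such that every affine
function vanishing at $\bar y$ is nonnegative on at least $|Y|/(d+1)$ elements
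of $Y$.
\end{theorem}

The next lemma is the form of Forster's theorem that we need. We prove it by
the classical covering argument of Sperner.

\begin{lemma}[Balanced weights]\label{lem:weights}
For any $X_1,\dots,X_M\in\R^d$ there is $\mu\in\Delta^M$ such that, for every
$w\in\R^d$, the numbers $a_i=\mu_i\langle w,X_i\rangle$ satisfy
\[
\sum_i|a_i|\ge\frac Md\max_i|a_i| .
\]
\end{lemma}

\begin{proof}
Let $C_i$ be the closed set of all $\mu\in\Delta^M$ such that
$a_i^2\le\frac dM\sum_ja_j^2$ for every $w$. It contains every $\mu$ with
$\mu_i=0$.

The sets $C_i$ cover $\Delta^M$. Indeed, given $\mu$, let
$\Sigma=\sum_j\mu_j^2X_jX_j^\top$ and $\tau_i=\mu_i^2X_i^\top\Sigma^+X_i$,
where $\Sigma^+$ is the pseudoinverse. Then
$\sum_i\tau_i=\operatorname{rank}\Sigma\le d$, so $\tau_i\le d/M$ for some
$i$. Since $\mu_iX_i$ lies in the range of $\Sigma$, the Cauchy--Schwarz
inequality gives $a_i^2\le\tau_i\,w^\top\Sigma w=\tau_i\sum_ja_j^2$. Hence
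$\mu\in C_i$.

Suppose that the $C_i$ have no common point. Then
$f_i(\mu)=\operatorname{dist}(\mu,C_i)/\sum_j\operatorname{dist}(\mu,C_j)$
defines a continuous map of $\Delta^M$ to itself. Compose it with a cyclic
shift of the coordinates. Brouwer's theorem gives $\mu$ with
$\mu_{i+1}=f_i(\mu)$ for all $i$ modulo $M$. If $\mu\in C_i$, then
$\mu_{i+1}=0$, and so $\mu\in C_{i+1}$. As $\mu$ lies in some $C_i$, it lies
in all of them, a contradiction.

At a common point,
$\max_ia_i^2\le\frac dM\sum_ja_j^2\le\frac dM\max_i|a_i|\sum_j|a_j|$, which
proves the lemma.
\end{proof}

\begin{lemma}[Sparse mixtures]\label{lem:sparse}
For every mixed policy $\mu$ there is a mixed policy $\mu'$ with
$|J(\mu,p)-J(\mu',p)|\le\epsilon/4$ for all kernels $p$, and with at most
$\min\{\cO(S^2AH^2\Lambda/\epsilon^2),\cO(H\Lambda)^{SA}\}$ atoms.
\end{lemma}

\begin{proof}
For the first bound we sample, as in \citet{lipton}. Let
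$\mathcal G=(\Delta^S_N)^{S\times A}$, so that
$\ln|\mathcal G|=\cO(S^2A\Lambda)$. Let $\mu'$ be the empirical distribution
of $m=\lceil32H^2\epsilon^{-2}\ln(4|\mathcal G|)\rceil$ independent draws from
$\mu$. By Hoeffding's inequality, the error at a fixed kernel exceeds
$\epsilon/8$ with probability at most
$2\exp(-m\epsilon^2/(32H^2))\le1/(2|\mathcal G|)$. So some sample has error at
most $\epsilon/8$ on all of $\mathcal G$. Rounding an arbitrary kernel to
$\mathcal G$ adds at most $2\cdot\epsilon/16$.

For the second bound, let $h=\lceil H\ln(4H/\epsilon)\rceil$. The expected
discounted cost of the first $h$ steps is a polynomial in $\pi$ of degree at
most $h$. The remaining cost lies in $[0,\epsilon/4]$. By Carath\'eodory's
theorem, some $\mu'$ with at most $(h+1)^{SA}$ atoms has the same moments as
$\mu$ up to degree $h$.
\end{proof}

\section{Proofs of Section~\ref{sec:outer}}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
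Centrality gives $|\cK_{t+1}|\le(1-\kappa)|\cK_t|$. Iteration $t$ is executed
only if $1\le|\cK_t|\le e^{-\kappa t}|\cK_0|$, which bounds the number of
iterations. Every $k\in\cK_0$ is discarded at some iteration $t$, and for that
$t$,
\[
\Phi(\mu_{t^\star})-\epsilon/4\le J(\mu_{t^\star},p_{t^\star})
\le J(\mu_t,p_t)\le b(k,p_t)+\epsilon/2 .
\]
Since $p_t\in\cP$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
By Lemma~\ref{lem:sparse}, it suffices to find $\mu$ such that, for every
kernel $p$, at least a fraction $\kappa$ of the $\pi\in\cK$ satisfy
$J(\pi,p)\ge J(\mu,p)-\epsilon/4$. We give one construction for each term of
$\kappa^{-1}$.

\emph{First term.} Let $\mu$ be uniform on $\cK$. Fix $p$, let
$\lambda=J(\mu,p)$, and let $f$ be the fraction of $\pi\in\cK$ with
$J(\pi,p)\ge\lambda-\epsilon/4$. If $\lambda\le\epsilon/4$, then $f=1$.
Otherwise $\lambda\le(\lambda-\epsilon/4)+fH$, so $f\ge\epsilon/(4H)$.

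\emph{Second term.} Write $\cK=\{\pi^1,\dots,\pi^M\}$ and $d=A^S$. Let
$X(\pi)=\pi_1\otimes\dots\otimes\pi_S\in\R^d$. Apply Lemma~\ref{lem:weights}
to $X_i=X(\pi^i)$, and give $\pi^i$ the weight $\mu_i$. These weights do not
depend on any kernel. Since $\langle\one,X_i\rangle=1$, the choice $w=\one$
gives $\max_i\mu_i\le d/M$. So at least $M/d$ weights are positive.

Fix $p$, and let $\lambda=J(\mu,p)$ and $\Gamma(\pi)=\det(I-\gamma P_\pi)$.
The eigenvalues of $I-\gamma P_\pi$ have positive real part and modulus in
$[1-\gamma,2]$. Hence
\begin{equation}\label{eq:det}
H^{-S}\le\Gamma(\pi)\le2^S .
\end{equation}
Row $s$ of $I-\gamma P_\pi$ equals $\sum_a\pi_{sa}(e_s-\gamma p_{sa})$, where
$e_s$ is the $s$-th unit vector. This row is linear in $\pi_s$, and so is the
expected one-step cost at $s$. By Cramer's rule, $\Gamma(\pi)$ and each
$\Gamma(\pi)v^{\pi,p}_{s'}$ are therefore multilinear in
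$(\pi_1,\dots,\pi_S)$. (This representation is familiar from stochastic games;
see \citealp{attia}.) So there is $w\in\R^d$ with
\[
J(\pi,p)-\lambda=\frac{\langle w,X(\pi)\rangle}{\Gamma(\pi)}
\qquad\text{for all }\pi\in\Pi .
\]
Let $a_i=\mu_i\langle w,X_i\rangle$. If all $a_i$ vanish, then
$J(\pi^i,p)=\lambda$ for the at least $M/d$ indices with $\mu_i>0$, and we are
done.

Otherwise, let $I_+=\{i:a_i>0\}$. Each $i\in I_+$ has $J(\pi^i,p)>\lambda$.
The definition of $\lambda$ gives $\sum_ia_i/\Gamma(\pi^i)=0$. With
\eqref{eq:det}, this implies
$\sum_{i\notin I_+}|a_i|\le(2H)^S\sum_{i\in I_+}a_i$. Therefore
\[
\frac Md\max_i|a_i|\le\sum_i|a_i|
\le\big(1+(2H)^S\big)\,|I_+|\max_i|a_i| ,
\]
and $|I_+|\ge M/(2(2AH)^S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:round}, $\ln|\Pi_N|\le SA\ln(e(N+1))$, and some
$\hat\pi\in\Pi_N$ has $\Phi(\hat\pi)\le\Phi^\star+\epsilon/16$. Now apply
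Lemmas~\ref{lem:generic} and~\ref{lem:mixed}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
Extend every value vector by a coordinate $v_0=0$. Let $\theta_0=1/(SA+1)$ and
$\theta_s=A/(SA+1)$ for $1\le s\le S$. These numbers sum to one.

We first divide the candidates among the indices $0,\dots,S$ by means of
prices, as in \citet{aha}. For $u\in\R^{S+1}$, let
\[
F(u)=\frac1{|\cK|}\sum_{(\pi,v)\in\cK}\ \max_{0\le i\le S}(u_i-v_i)
-\sum_{i=0}^S\theta_iu_i .
\]
The function $F$ is continuous and invariant under adding multiples of $\one$.
It is at least $\theta_0(\max_iu_i-\min_iu_i)$ minus a constant. So it has a
minimizer $u$. Let $\cK^i$ be the set of candidates for which $i$ attains
$\max_j(u_j-v_j)$; these sets may overlap. The right derivative of $F$ at $u$
in coordinate $i$ is $|\cK^i|/|\cK|-\theta_i$, and it is nonnegative. Hence
$|\cK^i|\ge\theta_i|\cK|$.

For each state $s$, let $\bar\pi_s\in\Delta^A$ be the point that
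Theorem~\ref{thm:rado} gives for the multiset $\{\pi_s:(\pi,v)\in\cK^s\}$, in
dimension $A-1$. We show that $\bar\pi$ is central.

Fix a kernel $p$, and let $\bar v=v^{\bar\pi,p}$ and $q=q^{\bar\pi,p}$. Choose
$i\in\{0,\dots,S\}$ that maximizes $\bar v_i-u_i$. For $(\pi,v)\in\cK^i$, the
index $i$ maximizes both $\bar v_j-u_j$ and $u_j-v_j$. Hence
\[
\delta:=\bar v_i-v_i=\max_{0\le j\le S}(\bar v_j-v_j)\ge0 .
\]
If $\delta=0$, then $\bar v\le v$, and the score of $(\pi,v)$ is at least
$\rho^\top v\ge J(\bar\pi,p)$.

When $i=0$, we have $\delta=0$ on all of $\cK^0$, which has at least
$|\cK|/(SA+1)$ elements. Now let $i=s\ge1$. At least
$|\cK^s|/A\ge|\cK|/(SA+1)$ candidates in $\cK^s$ satisfy
$\langle\pi_s-\bar\pi_s,q_s\rangle\ge0$. Consider one of them. Either its
score is $+\infty$, or $\cT_{\pi,p}v\le v$. In the second case,
\[
\bar v_s=\langle\bar\pi_s,q_s\rangle\le\langle\pi_s,q_s\rangle
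=(\cT_{\pi,p}\bar v)_s\le(\cT_{\pi,p}v)_s+\gamma\delta\le v_s+\gamma\delta .
\]
This says $\delta\le\gamma\delta$, so $\delta=0$. In both cases the score is
at least $J(\bar\pi,p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
The operator $(\cT v)_s=\min_{\pi_s}\max_{p\in\cP}(\cT_{\pi,p}v)_s$ is a
contraction of $[0,H]^S$. Let $v^\star$ be its fixed point, and let
$\pi^\star$ attain the minima at $v^\star$. Then
$\cT_{\pi^\star,p}v^\star\le v^\star$ for all $p\in\cP$.

For any $\pi\in\Pi$, rectangularity gives one $p\in\cP$ that maximizes
$(\cT_{\pi,p}v^\star)_s$ at all states at once. Then
$\cT_{\pi,p}v^\star\ge v^\star$, and monotonicity gives
$v^{\pi,p}\ge v^\star$. Hence $\rho^\top v^\star\le\Phi^\star$.

Let $\zeta=H/N\le\epsilon/(16H)$. Round $\pi^\star$ to $\hat\pi\in\Pi_N$.
Obtain $\hat v$ by rounding each coordinate of $v^\star+2H\zeta\one$ up to a
multiple of $\zeta$. Then $\hat v\le v^\star+(3\epsilon/16)\one\le2H\one$, so
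$(\hat\pi,\hat v)\in\cK_0$. For $p\in\cP$, Lemma~\ref{lem:round} and the
identity $1+\gamma H=H$ give
\[
\cT_{\hat\pi,p}\hat v
\le v^\star+\big(\zeta+\gamma(2H+1)\zeta\big)\one
\le v^\star+2H\zeta\one\le\hat v .
\]
So this candidate has score at most $\Phi^\star+3\epsilon/16$ on all of $\cP$.
Also, $|\cK_0|=|\Pi_N|(2N+1)^S\le(e(N+1))^{S(A+1)}$.
Lemmas~\ref{lem:generic} and~\ref{lem:rect} now prove the first claim.

If $\cP$ is $(s,a)$-rectangular, then $\max_{p\in\cP}(\cT_{\pi,p}v^\star)_s$
is linear in $\pi_s$. We may then take $\hat\pi=\pi^\star$ deterministic, and
the candidate set has $(A(2N+1))^S$ elements.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Take $\cK_0=\Pi_N$ and $b=J$. Let $M=\lceil(8H^3/\epsilon)^{1/2}\rceil$ and
$d=S(A-1)$. The $\|\cdot\|_*$-balls of radius $1/M$ around the points of
$\Pi_M$ cover $\Pi$, and there are at most $(AM+1)^d$ of them. Given a
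nonempty $\cK\subseteq\cK_0$, let $\cK'$ be its intersection with a most
populated ball. Let $\bar\pi$ be a centerpoint of $\cK'$. Every $\pi\in\cK'$
has $\|\pi-\bar\pi\|_*\le\delta:=2/M$.

Fix $p$. Let $R_\pi=(I-\gamma P_\pi)^{-1}$ and
$r(\pi)=\cT_{\pi,p}v^{\bar\pi,p}-v^{\bar\pi,p}$. Then
$J(\pi,p)-J(\bar\pi,p)=\rho^\top R_\pi r(\pi)$. For $\pi\in\cK'$ we have
$\|r(\pi)\|_\infty\le H\delta$ and
\[
\|R_\pi-R_{\bar\pi}\|_\infty
=\gamma\|R_\pi(P_\pi-P_{\bar\pi})R_{\bar\pi}\|_\infty\le H^2\delta .
\]
Since $H^3\delta^2\le\epsilon/2$, it follows that
$J(\pi,p)-J(\bar\pi,p)\ge\rho^\top R_{\bar\pi}r(\pi)-\epsilon/2$. The function
$\rho^\top R_{\bar\pi}r(\cdot)$ is affine and vanishes at $\bar\pi$. By
Theorem~\ref{thm:rado}, $\bar\pi$ is $\kappa$-central with
$\kappa^{-1}=(d+1)(AM+1)^d$. Conclude as in the proof of
Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

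All instances have a start state $o$, an absorbing \emph{goal}, an absorbing
\emph{trap}, and $n=S-3$ \emph{inner} states. The process starts at $o$. Each
step costs $1$, except at the goal, where it costs $0$. Thus
\[
J=H(1-W),\qquad W=\mathbb E\big[\gamma^{\text{hitting time of the goal}}\big].
\]
Any transition probability that we do not assign goes to the trap.

Let $\cU$ be a finite indexed family of kernels, and let $(\cQ_z)_{z\in Z}$ be
finitely many nonempty subfamilies. On a query $\mu$, the \emph{scanning
oracle} for $z$ sorts $\cU$ by decreasing $J(\mu,\cdot)$, with a fixed rule
for ties. It checks the kernels for membership in $\cQ_z$ in this order, and
returns the first member. This is an exact oracle for $\cQ_z$. A check is
\emph{informative} if both outcomes are possible among the $z$ consistent with
all earlier checks of the run.

\begin{lemma}[Counting]\label{lem:count}
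Suppose that every run has at most $B$ informative checks with a negative
outcome, and that each possible output counts as a success for at most $R$
values of $z$. If $z$ is uniform on $Z$, a method with at most $T$ queries
succeeds with probability at most $\binom{T+B}{B}R/|Z|$.
\end{lemma}

\begin{proof}
Fix the randomness of the method. The informative checks form a binary
decision tree whose leaves determine the output. Each query ends at its first
positive check. So each path has at most $T$ positive and at most $B$ negative
outcomes. By Pascal's recursion, the tree has at most $\binom{T+B}{B}$ leaves.
Each leaf succeeds for at most $R$ values of $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
We embed the nested-interval construction of nonsmooth convex optimization
\citep{ny,braun}. Let $L=\lfloor\Lambda/10\rfloor\ge1$. For
$\beta\in\{\pm1\}^l$ with $1\le l\le L$, define
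\[
y_\beta=\sum_{r=1}^l\beta_r4^{-r},\qquad
f^\pm_\beta(y)=8^{-l}\big(\pm(y-y_\beta)-4^{-l}/2\big).
\]

\emph{Instances.} For each inner state $s$, action $a<A$, string $\beta$ and
sign, $\cU$ contains the following kernel. It moves from $o$ to $s$. At $s$,
action $a'$ reaches the goal with probability
\[
\tfrac12-\tfrac1{2A}f^\pm_\beta\big(A\cdot1\{a'=a\}-\tfrac12\big)\in[0,1].
\]
All other inner states lead to the goal. With
$y_{sa}=A\,\mathbb E_\mu\pi_{sa}-1/2$, the cost of $\mu$ under this kernel is
\[
J_0+\frac{\gamma^2H}{2A}f_\beta^\pm(y_{sa}),\qquad J_0=H(1-\gamma^2/2).
\]
An index $z$ consists of one string $z_{sa}\in\{\pm1\}^L$ for each inner $s$
and each $a<A$. So $|Z|=2^B$ with $B=n(A-1)L$. Let $\cQ_z$ contain the kernels
whose string $\beta$ is a prefix of $z_{sa}$.

The ambiguity set $\cP_z$ is the product, over all states $s$, of
$\operatorname{conv}\{p_s:p\in\cQ_z\}$. For $p\in\cP_z$, the value $W(\mu,p)$
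is a convex combination of $\gamma^2$ and of values $W(\mu,p')\le\gamma^2$
with $p'\in\cQ_z$. So the scanning oracle for $\cQ_z$ is exact for $\cP_z$.

\emph{Each output succeeds for at most one $z$.} There is a stationary policy
with $y_{sa}=y_{z_{sa}}$ for all inner $s$ and $a<A$, since action $A$ can
take the remaining probability. A prefix $\beta$ of length $l$ has
$|y_{z_{sa}}-y_\beta|\le4^{-l}/3$. Hence $\Phi^\star\le J_0$. Since
$32^L\le\sqrt{H/\epsilon}<H/(16A\epsilon)$, an $\epsilon$-optimal output has
\[
f^\pm_{z_{sa}}(y_{sa})\le8A\epsilon/H<32^{-L}/2 .
\]
Thus $|y_{sa}-y_{z_{sa}}|<4^{-L}$. The points $y_\beta$ of distinct strings of
length $L$ are at least $2\cdot4^{-L}$ apart, so the output determines $z$.

\emph{There are at most $B$ informative checks.} Suppose that a scan reaches a
kernel indexed by $(s,a,\beta)$, where $\beta$ has length $l$. Let $y=y_{sa}$
and $1\le r<l$. One of the two extensions $\beta'$ of
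$(\beta_1,\dots,\beta_{r-1})$ to length $r$ has
$\delta:=|y-y_{\beta'}|\ge4^{-r}$. Also
$|y_\beta-y_{\beta'}|\le\frac734^{-r}$. So
\[
\max_\pm f_\beta^\pm(y)\le8^{-r-1}\cdot\tfrac{10}3\delta
<8^{-r}\delta/2\le\max_\pm f^\pm_{\beta'}(y).
\]
The scan has therefore already shown that $\beta'$ is not a prefix of
$z_{sa}$. By induction on $r$, the earlier checks either exclude $\beta$ or
show that $(\beta_1,\dots,\beta_{l-1})$ is a prefix of $z_{sa}$. Hence every
informative check reveals a previously undetermined bit of $z$.

Lemma~\ref{lem:count} now gives
$2^{B-1}\le\binom{T+B}B\le4^T(4/3)^B$. Therefore
$2T+1\ge B\log_2(3/2)\ge B/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We hide many independent copies of the search for a single missing element
\citep[cf.][]{angluin}. Let $\eta=\epsilon/H$, and let $L$ be the largest
integer with $8L2^L\eta\le1$. Then $6\le L\le\Lambda$.

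\emph{Instances.} Let $d=\lfloor A/2\rfloor$. Label $2d$ of the actions as
$(j,0)$ and $(j,1)$ for $1\le j\le d$, and call these two actions pair $j$.
Arrange inner states into $\lfloor n/L\rfloor$ disjoint chains of length $L$.
A \emph{block} $(i,j)$ consists of a chain $i$ and a pair $j$. There are
$B=d\lfloor n/L\rfloor$ blocks. Define
\[
\phi(x)=\frac{\gamma x}{1-\gamma+\gamma x},\qquad \alpha=\phi(1/d).
\]
Here $\phi(x)$ is the expected discount over a geometric waiting time with
success probability $x$. We have $1-\alpha\le d/H\le1/(2L)$, and hence
$w:=\gamma\alpha^L\ge1/4$.

For each block $(i,j)$ and each $\beta\in\{0,1\}^L$, the family $\cU$ contains
a kernel $p^{ij\beta}$. It moves from $o$ to the first state of chain $i$. At
the $l$-th state of that chain:
\begin{itemize}
\item an action outside pair $j$ stays in place;
\item action $(j,\beta_l)$ moves to the next state, or to the trap if $l=L$;
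\item action $(j,1-\beta_l)$ reaches the goal with probability $\alpha^{L-l}$.
\end{itemize}
For $\pi\in\Pi$, let $x_{rj}$ be the probability of pair $j$ at the $r$-th
state of chain $i$. Let $\omega_{rj}$ be the conditional distribution of the
bit, chosen arbitrarily if $x_{rj}=0$. Then
\begin{equation}\label{eq:W}
W(\pi,p^{ij\beta})=\gamma\sum_{l=1}^L\alpha^{L-l}
\Big(\prod_{r\le l}\phi(x_{rj})\Big)
\Big(\prod_{r<l}\omega_{rj}(\beta_r)\Big)\omega_{lj}(1-\beta_l).
\end{equation}

An index $z$ consists of one string $z_{ij}\in\{0,1\}^L$ per block. The
ambiguity set is $\cQ_z=\{p^{ij\beta}:\beta\ne z_{ij}\}$. It omits $B$
kernels, so there are at most $B$ informative negative checks. Consider the
policy that, at the $l$-th state of chain $i$, plays each action
$(j,(z_{ij})_l)$ with probability $1/d$. By \eqref{eq:W}, it has $W=w$ on all
of $\cQ_z$. So every $\epsilon$-optimal $\mu$ has $W(\mu,\cdot)\ge w-\eta$ on
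$\cQ_z$.

\emph{The average of $W(\mu,\cdot)$ over $\cU$ is at most $w(1-2^{-L})$.} It
suffices to prove this for stationary policies. Let $l\le L$ and
$t=l(1-\alpha)\le1/2$. For $x>0$, Bernoulli's inequality and the convexity of
the reciprocal give
\[
\Big(\frac{\alpha}{\phi(x)}\Big)^l
=\Big(1+(1-\alpha)\Big(\frac1{dx}-1\Big)\Big)^l
\ge1-t+\frac t{dx}\ge\frac1{1-t+tdx}.
\]
So $\phi(x)^l\le\alpha^l(1-t+tdx)$, and this also holds at $x=0$. By the
AM--GM inequality and $\sum_jx_{rj}\le1$,
\[
\frac1d\sum_j\prod_{r\le l}\phi(x_{rj})
\le\frac1l\sum_{r\le l}\frac1d\sum_j\phi(x_{rj})^l\le\alpha^l .
\]
Averaging \eqref{eq:W} over $\beta$ replaces the factors involving $\omega$ by
$2^{-l}$. Averaging next over $j$ gives at most
$\gamma\alpha^L\sum_{l=1}^L2^{-l}$, as claimed.

\emph{Each output succeeds for at most $4^B$ indices.} Suppose that $\mu$ is
$\epsilon$-optimal for $z$ and $z'$, which differ in $\theta B$ blocks. Then
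$\cQ_z\cup\cQ_{z'}$ is a fraction $1-2^{-L}+\theta2^{-L}$ of $\cU$. Since
$W\ge0$,
\[
(w-\eta)(1-2^{-L}+\theta2^{-L})\le w(1-2^{-L}).
\]
As $w-\eta\ge1/8$, we get $\theta\le8\eta2^L\le1/L$. At most
$2^B(2^L)^{B/L}=4^B$ indices are this close to $z$.

Lemma~\ref{lem:count} and $\binom{T+B}B\le(e(1+T/B))^B$ now give
$1/2\le(4e(1+T/B)2^{-L})^B$. Using $L\ge6$, we obtain
$T\ge B(2^L/(8e)-1)\ge B2^L/34$. Finally, $B=\Omega(SA/L)$, and
$2^L>H/(16(L+1)\epsilon)$ by the choice of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
In this proof, constants depend only on $S,A,\gamma$. Number the inner states
$1,\dots,n$, and let $d=A-1$. For inner $s$ and $a\le d$, write
$x_{sa}=3A\pi_{sa}$. Define
\[
\cY=\Big\{y\in[-1,1]^{n\times d}:\sum_sy_{sa}=0\text{ for all }a\le d\Big\}.
\]
For $y\in\cY$, let $\pi^y$ be a policy with $x_{sa}=e^{y_{sa}}$, where action
$A$ takes the remaining probability. Let $\delta\in(0,1]$, to be chosen below,
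and let $Y\subseteq\cY$ be a finite $\delta/4$-net. We call the following
functions of $\pi$ \emph{constraints}:
\begin{gather}
x_{sa}-e,\qquad e^{-1}-x_{sa},\qquad
\pm\Big(\prod_sx_{sa}-1\Big),\label{eq:basic}\\
h_y(\pi)=\frac{\delta^2}4-\sum_{s}\sum_{a\le d}\big(x_{sa}e^{-y_{sa}}-1\big),
\qquad y\in Y.\notag
\end{gather}

\emph{Each constraint is the cost of a kernel.} Let $\nu>0$ be a small
constant. An affine constraint can be written as
$\frac1n\sum_s\sum_{a\le A}\pi_{sa}g_{sa}$, with coefficients bounded by a
constant. Its kernel moves from $o$ to a uniformly random inner state. There,
action $a$ reaches the goal with probability
$\gamma^{n-1}(\frac12-\nu g_{sa})$.

A product constraint can be written as
$g_0(1-\prod_s\pi_{sa})+g_1\prod_s\pi_{sa}$. Its kernel moves from $o$ to
state $1$. Action $a$ moves from $s$ to $s+1$ for $s<n$, and at state $n$ it
reaches the goal with probability $\frac12-\nu g_1$. Any other action at $s$
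reaches the goal with probability $\gamma^{n-s}(\frac12-\nu g_0)$.

In both cases, the kernel of the constraint $h$ has
$W=\gamma^{n+1}(\frac12-\nu h(\pi))$. So its cost is $J_0+c_0h(\pi)$, for
common constants $J_0$ and $c_0>0$. We identify constraints with their
kernels, and let $\cU$ consist of all of them.

\emph{Instances.} For $|t|\le2$ we have $t^2/4\le e^t-1-t\le2t^2$. For
$y\in Y$ and $y'\in\cY$, the entries of $y'-y$ sum to zero. Therefore
\begin{equation}\label{eq:quad}
\delta^2/4-2\|y-y'\|^2\le h_y(\pi^{y'})\le\delta^2/4-\|y-y'\|^2/4 .
\end{equation}
The set $\cY$ contains a unit ball of dimension $(n-1)d$. So it contains a set
$Z$ of at least $(2\delta)^{-(n-1)d}$ points with pairwise distances at least
$2\delta$. For $z\in Z$, the ambiguity set $\cQ_z$ consists of all constraints
except the $h_y$ with $\|y-z\|<\delta$.

By \eqref{eq:quad}, all constraints in $\cQ_z$ are nonpositive at $\pi^z$.
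Hence $\Phi^\star\le J_0$. Each constraint is missing from at most one
$\cQ_z$. So a negative check determines $z$, and Lemma~\ref{lem:count} applies
with $B=1$.

Let $\xi=5\epsilon/c_0$. Say that $\pi\in\Pi$ \emph{passes} $z$ if
$h(\pi)\le\xi$ for all $h\in\cQ_z$.

\emph{No policy passes two indices.} Such a policy $\pi$ would satisfy
$h(\pi)\le\xi$ for all $h\in\cU$. For small $\epsilon$, the constraints
\eqref{eq:basic} then give $|\ln x_{sa}|\le1+C_1\xi$ and
$|\sum_s\ln x_{sa}|\le C_1\xi$, for a constant $C_1$. Subtract from
$\ln x_{sa}$ its mean over $s$, and divide by $1+2C_1\xi$. This gives
$y'\in\cY$ with $|x_{sa}-e^{y'_{sa}}|=\cO(\xi)$. Choose $y\in Y$ with
$\|y-y'\|\le\delta/4$. By \eqref{eq:quad},
\[
h_y(\pi)\ge\delta^2/8-C_2\xi ,
\]
where the constant $C_2$ does not depend on $\delta$. We now set
$\delta^2=8(C_2+2)\xi$, which is at most $1$ for small $\epsilon$. Then
$h_y(\pi)\ge2\xi$, a contradiction. With this choice,
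\[
|Z|=\Omega\big(\epsilon^{-(S-4)(A-1)/2}\big).
\]

\emph{Stationary outputs.} An $\epsilon$-optimal stationary policy passes $z$.
Lemma~\ref{lem:count} with $B=R=1$ gives $T+1\ge|Z|/2$. For the last claim of
the theorem, mix the initial distribution with the uniform one, with weight
$\epsilon/H$. This changes every cost by at most $\epsilon$. An
$\epsilon$-optimal policy for the new instance is $3\epsilon$-optimal for the
old one, so it still passes $z$. Lemma~\ref{lem:count} applies equally to the
scanning oracle of the new instance.

\emph{Stationary queries.} Draw $\omega$ uniformly from $\{0,\frac12,1\}$,
independently of $z$. Enlarge $\cQ_z$ by the two constraints
$\pm\xi(\pi_{o1}-\omega)$. Each has the form $\sum_a\pi_{oa}g_a$, and is
realized by letting action $a$ at $o$ reach the goal with probability
$\gamma^n(\frac12-\nu g_a)$. The other constraints do not involve $\pi_o$, so
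still $\Phi^\star\le J_0$. An $\epsilon$-optimal mixed output therefore has
$|\mathbb E_\mu\pi_{o1}-\omega|\le1/5$, and it determines $\omega$.

The new constraints never exceed $\xi$. So at a query that does not pass $z$,
the answer of the scanning oracle for $\cQ_z$ remains exact. We let the oracle
give that answer at such queries, and any exact answer at the others.

Compare this run with the run in which every answer comes from the scanning
oracle for $\cQ_z$. The two runs agree unless some query of the second run
passes $z$. A passing query can be recognized from its answer, so a method
could output it. By Lemma~\ref{lem:count}, such a query therefore occurs with
probability at most $(T+1)/|Z|$. The second run is independent of $\omega$, so
it identifies $\omega$ with probability at most $1/3$. Hence
$1/2\le1/3+(T+1)/|Z|$, that is, $T+1\ge|Z|/6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
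Take a 3-CNF formula with $M$ clauses, each on three distinct variables. Use
one inner state per variable, and let the two actions be its truth values. The
kernel of a clause visits its three variables in turn. At the $l$-th of them,
the satisfying action reaches the goal with probability $\gamma^{3-l}$. The
other action moves on, or to the trap if $l=3$. Then $W$ equals $\gamma^4$
times the probability that an assignment drawn from the policy satisfies the
clause.

Let $\gamma=1/2$ and $\epsilon=1/(16M)$. If the formula is satisfiable, an
$\epsilon$-optimal mixed policy violates each clause with probability at most
$1/(2M)$. It thus violates at most $1/2$ clauses in expectation. If the
formula is unsatisfiable, every mixed policy violates at least one clause in
expectation. This expectation can be computed from the output in polynomial
time, which decides 3-SAT.
\end{proof}

\end{document}
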